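# On the Complexity of Hindsight in Lifted Temporal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifted dynamic junction tree algorithm (LDJT) answers hindsight queries with lag $k$ over $T$ time steps using $O(kT)$ message passes, and $O(T^2)$ passes in the worst case. We determine how far these bounds can be improved. Suppose that temporal messages are tables of $Q$ entries without free logical variables, and that a pass costs $W$ operations. Then hindsight with a fixed lag takes $O(T\min(k,Q)W)$ operations. We prove two lower bounds on fixed models from $TFO^2$, the class for which LDJT is known to be complete. For algorithms that only add and multiply before a final normalisation, and with soft evidence, the bound is optimal up to a constant factor. For arbitrary algorithms with hard propositional evidence, the Strong Exponential Time Hypothesis implies that its exponent in the domain size is optimal up to an absolute additive constant, even for answers within a factor of two. Under that hypothesis, removing the dependence on the lag essentially squares the cost of a time step.

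## 1 Introduction

For lifted temporal inference, upper bounds on the cost of query answering are available. Gehrke proves that LDJT is complete for a class of two-variable models called $TFO^2$ and counts the message passes it performs [8]. Over $T$ time steps, filtering takes $O(T)$ passes, queries with lag $k$ take $O(kT)$ passes, and the worst case takes $O(T^2)$ passes. However, the analysis leaves open whether the additional factors $k$ and $T$ belong to the problem or only to the algorithm. Two consecutive hindsight queries traverse almost the same time steps, so one may hope to share most of their work. In this paper, we show that such sharing cannot help in general until the lag reaches the size of a temporal message. The result is unconditional for sum-product algorithms and rests on the Strong Exponential Time Hypothesis (SETH) for arbitrary algorithms.

Murphy presents the propositional interface algorithm [14], and Gehrke et al. add its backward pass to LDJT [9]. Russell and Norvig describe a smoother whose cost is independent of the lag, but it multiplies and inverts matrices over the whole state space [15]. Delcher et al. [5] and Sümer et al. [17] answer queries under changing evidence in time logarithmic in the size of the network, at the price of a higher power of the table size. For prediction, Marwitz et al. exploit stationarity [13].

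Regarding lower bounds, Backurs and Tzamos relate the cost of a single Viterbi pass to shortest path and weighted clique problems [2]. Chung et al. show conditionally that rolling back is optimal for some data structures whose past can be edited [3]. In our setting the past never changes, and we know of no earlier lower bound for the dependence on the lag. The all-pairs shortest paths and hyperclique hypotheses have recently been refuted [1, 6], and we use neither. For our unconditional bound, we use tools for monotone circuits due to Jerrum and Snir [11] and to Gashkov and Sergeev [7], which Jukna surveys [12].

Let $n$ be the domain size, $Q$ the size of a temporal message, and $W$ the cost of a pass. We contribute

1. for every $m\ge7$, a fixed model with $W=O(n^{m+3})$ on which, under SETH, lag $k=n^d$ with $d\ge 7$ cannot be handled in time $O(n^{m+\min(d,m)-13})$ per step, even with hard evidence and answers within a factor of two,
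2. for every $m\ge1$, a fixed model with $Q=\Theta(n^m)$ and soft evidence on which sum-product algorithms need $\Omega(T\min(k,Q)W)$ operations whenever $5\le k\le T/2$, and
3. a matching upper bound of $O(T\min(k,Q)W)$ for all models whose temporal messages have no free logical variables.

The lower bounds are the main results. The upper bound combines LDJT with a known technique for sliding windows.

We first fix the notation for temporal models and LDJT. An example then explains what a hindsight query can compute. Afterwards, we prove the lower bounds, give the upper bounds, and compare the results with the known bounds for LDJT and the interface algorithm.

## 2 Preliminaries

We use the formalism of [8] and recall only the parts that we need.

### 2.1 Parameterised Probabilistic Dynamic Models

A *parameterised random variable* (PRV) such as $A(X)$ stands for one random variable per value of the logical variable $X$. In our constructions, all logical variables range over one domain of size $n$. A *parfactor* is a non-negative function of some PRVs. It contributes one factor for each substitution of its logical variables, including substitutions with $X=Y$. A *world* assigns values to all random variables, and its *weight* is the product of all factors.

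A *parameterised probabilistic dynamic model* (PDM) has parfactors for time slice $0$ and a fixed set of parfactors over slices $t-1$ and $t$, which is repeated for every $t\ge1$. It belongs to $TFO^2$ if each parfactor has at most two logical variables and the inter-slice parfactors contain PRVs with two logical variables from at most one of the two slices.

*Hard evidence* fixes the value of a random variable. *Soft evidence* multiplies in a positive likelihood for each value. The evidence in our constructions treats all individuals alike, so it never breaks a symmetry.

Fix an event $q$ on a propositional random variable of a slice. *Lag-$k$ hindsight*, for $k\ge1$, asks at every time $t$ with $k<t\le T$ for the probability that $q$ held at time $t-k$. The probability refers to the model unrolled up to $t$, given the evidence up to $t$.

### 2.2 Message Passing in LDJT

LDJT summarises the past in a message $\alpha_t$ over the *interface*, i.e., the PRVs that influence the next slice. Counting replaces a PRV by the histogram of its values [18]. For a Boolean $A(X)$, the histogram is determined by the *count* of true instances, a number in $\{0,\dots,n\}$.

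**Definition 1.** A PDM with its evidence is *counted* if all messages $\alpha_t$ are tables over the same propositional random variables and histograms, with no free logical variables. We write $Q$ for the number of entries.

We let each entry of $\alpha_t$ be the total weight of the worlds that it represents. A forward pass is then a linear map,
$$\alpha_t=\alpha_{t-1}M_t,$$
where the non-negative $Q\times Q$ matrix $M_t$ depends on the evidence at time $t$. Entering $q$ as additional evidence gives a matrix $M_t^q$. LDJT does not build these matrices. It applies them to a row vector in a forward pass and to a column vector in a backward pass. We write $W\ge Q$ for the number of arithmetic operations that such a pass needs.

The lag-$k$ answer at time $t$ is $F_t/Z_t$, where
$$F_t=\alpha_{t-k-1}M^q_{t-k}M_{t-k+1}\cdots M_t\mathbf 1,\qquad Z_t=\alpha_t\mathbf 1. \tag{1}$$
LDJT evaluates (1) from right to left for each $t$, which gives the bound $O(kTW)$.

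## 3 Hindsight Queries and Temporal Messages

A message with $Q$ entries distinguishes only $Q$ situations. Nonetheless, a family of hindsight queries can make the same time steps examine nearly $Q^2$ situations. We illustrate the effect with *penalties*, where a larger penalty means an exponentially smaller weight.

**Example 1 (A parameter that no message stores).** Let a count take the values $y_0,\dots,y_\ell$, and let step $h$ have the penalty $(y_h-y_{h-1})^2$. Suppose that the queried event adds the penalty $2ay_0+\ell a^2$ before these steps. Suppose also that the most recent evidence adds $-2ay_\ell$. The total is
$$2ay_0+\ell a^2+\sum_{h=1}^{\ell}(y_h-y_{h-1})^2-2ay_\ell=\sum_{h=1}^{\ell}(y_h-y_{h-1}-a)^2. \tag{2}$$
Thus, the penalty is zero exactly on the lines $y_h=x+ha$, with $x$ arbitrary. On such a line, every step can recover both $a$ and $x$ from $y_{h-1}$ and $y_h$, although a message holds only one count.

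The penalties of the $\ell$ middle steps do not mention $a$. Hence, queries with different values of $a$ can share these steps, and each query uses them for a different computation. Selecting index tuples through a sum of squares that splits into local terms goes back to Strassen [16]. Vrana and Christandl extend the idea to tensors on general hypergraphs, including cycles [20].

## 4 Lower Bounds

We begin with arbitrary algorithms, for which we turn Example 1 into a reduction from satisfiability. Afterwards, we restrict the arithmetic operations and obtain a sharper bound without any hypothesis.

### 4.1 Arbitrary Algorithms

SETH states that for every $\delta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$ [10]. We measure time on a word RAM.

**Definition 2.** A slice of the PDM $H^m$ has Boolean PRVs $A^0_t(X),\dots,A^m_t(X)$, called *registers*, with counts $u_0,\dots,u_m$. It also has a hidden *mode*
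$$C_t\in\{\mathsf{pre},\mathsf{mark},\mathsf{wait},\mathsf{run},\mathsf{test},\mathsf{sat},\mathsf{done}\}$$
and an observed *instruction* $E_t$. Initially, $C_0=\mathsf{pre}$ and all register assignments have weight $1$. The instructions are as follows.

- $\mathrm{move}(\Gamma)$, for a relation $\Gamma$ on modes, requires $(C_{t-1},C_t)\in\Gamma$.
- $\mathrm{redraw}(S,j)$, for a set $S$ of modes, leaves $A^j_t$ unconstrained if $C_t\in S$.
- $\mathrm{weigh}(S,\mu,\sigma)$, for $\sigma=\pm1$ and a monomial $\mu$ of degree at most two in the counts, multiplies the weight by $2^{-\sigma\mu(u)}$ if $C_t\in S$.

Except where an instruction allows a change, $C_t=C_{t-1}$ and $A^j_t(X)=A^j_{t-1}(X)$ are required.

The model consists of the parfactors
$$\phi(E_t,C_{t-1},C_t),\qquad \phi^j(E_t,C_t,A^j_{t-1}(X),A^j_t(X)),\qquad \phi^{ij}(E_t,C_t,A^i_t(X),A^j_t(Y)),$$
with potentials in $\{0,\frac12,1,2\}$. For example, the potential $2^{-\sigma}$ on two true arguments of $\phi^{ij}$ contributes $2^{-\sigma u_iu_j}$. The parfactors depend only on $m$, and no PRV has two logical variables. Thus, $H^m$ is in $TFO^2$.

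The weights are invariant under permuting the individuals separately for each register. Therefore, $H^m$ is counted with $Q=7(n+1)^{m+1}$. A pass updates one register at a time. The update needs the joint histogram of $A^j_{t-1}$ and $A^j_t$, which has $O(n^3)$ values, and the $m$ other counts. Hence, $W=O(n^{m+3})$.

**Theorem 1.** *Let $m,d\ge7$ be integers. Suppose that an algorithm, given $n$ and hard evidence $E_1,\dots,E_T$ with $k=n^d$ and $T=2k$, approximates all lag-$k$ answers for the event $C=\mathsf{mark}$ in $H^m$ within a factor of two in time*
$$O\big(T\cdot n^{m+\min(d,m)-13}\big).$$
*Then SETH is false. The algorithm may read all evidence before giving its first answer.*

*Proof.* Take a CNF formula with $N$ variables and $\ell\ge2$ clauses. Put $m'=\min(m,d-6)$ and $\nu=m+m'+d-6$. After adding fewer than $\nu$ unused variables, we have $N=\nu p$ for an integer $p$, which we may assume to be large.

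*Splitting the variables.* We write an assignment as a triple $(a,b,x)$. The part $x=(x_1,\dots,x_m)$ consists of $m$ numbers of $p$ bits. The part $a=(a_1,\dots,a_m)$ consists of $m'$ numbers of $p$ bits, followed by zeros. The part $b$ holds the remaining $(d-6)p$ bits. There are $K=2^{m'p}$ values $a^{(1)},\dots,a^{(K)}$ of $a$ and $R=2^{(d-6)p}$ values of $b$. Set
$$n=(\ell+1)2^p,\qquad L=n^6,\qquad D=2mn^2.$$
Since $K+R+1\le3\cdot2^{(d-6)p}\le n^{d-6}$, we have $(K+R+1)L\le k$.

*Building blocks.* We use three kinds of moves, each a modification of the identity relation. *Permit* $c\to c'$ adds the pair $(c,c')$. *Force* $c\to c'$ replaces $(c,c)$ by $(c,c')$. *Discard* $c$ removes $(c,c)$. The identity itself serves as padding.

Let $B$ be a positive integer, fixed below. Let $f$ be an integer polynomial of degree at most two in the counts. To *charge* $f$ in a set of modes means to multiply the weight in those modes by $2^{-Bf}$. This takes $B\|f\|$ weigh instructions, where $\|f\|$ is the sum of the absolute values of the coefficients. The *penalty* of a world is the sum of its charges. Each world has weight $0$ or $2^{-B\cdot\text{penalty}}$.

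The registers hold a sliding part of a sequence $y_1,\dots,y_{m\ell+m}$, with $y_s$ as the count of register $s\bmod(m+1)$. The initial counts of registers $1,\dots,m$ form $y_{\mathrm{start}}=(y_1,\dots,y_m)$. We write $y_{\mathrm{end}}$ for the last $m$ elements of the sequence.

*The evidence.* The evidence consists of blocks, each padded to length $L$.

(i) There are $K$ *marking blocks*. Block $i$ first permits $\mathsf{pre}\to\mathsf{mark}$. It then charges $2a^{(i)}\cdot y_{\mathrm{start}}+\ell|a^{(i)}|^2$ in mode $\mathsf{mark}$. Its last step, at time $iL$, forces $\mathsf{mark}\to\mathsf{wait}$.

(ii) There is one *round* for each of the $R$ values of $b$. A round begins by permitting $\mathsf{wait}\to\mathsf{run}$ and ends by forcing $\mathsf{run}\to\mathsf{done}$. In between, it performs the following for each clause $h=1,\dots,\ell$.

1. If $b$ makes a literal of clause $h$ true, force $\mathsf{run}\to\mathsf{sat}$.
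2. For $j=1,\dots,m$, put $s=(h-1)m+j$ and do the following.
   - In the modes $\mathsf{run}$ and $\mathsf{sat}$, redraw the register for $y_{s+m}$ and charge $(y_{s+m}-y_s)^2$. The values $y_s,\dots,y_{s+m-1}$ stay in place.
   - Go through all values $(a',x')$ of $(a_j,x_j)$ that make a literal of clause $h$ true. For each of them, permit $\mathsf{run}\to\mathsf{test}$, charge
   $$\big(y_s-x'-(h-1)a'\big)^2+\big(y_{s+m}-x'-ha'\big)^2 \tag{3}$$
   in mode $\mathsf{test}$, and force $\mathsf{test}\to\mathsf{sat}$.
3. Discard $\mathsf{run}$, and then force $\mathsf{sat}\to\mathsf{run}$.

(iii) A *closing block* discards $\mathsf{wait}$ and charges $-D$ in mode $\mathsf{pre}$. Padding follows until time $k$.

(iv) There are $K$ *reading blocks*. Block $i$ charges $2(a^{(i-1)}-a^{(i)})\cdot y_{\mathrm{end}}$ in mode $\mathsf{done}$, where $a^{(0)}=0$. Padding follows until time $2k$.

*The blocks fit.* After the closing block, a world of non-zero weight has either always been in mode $\mathsf{pre}$, or has entered exactly one marking block and exactly one round. It is determined by its initial registers, the choice of that block and round, the outcomes of $m\ell$ redraws, and at most one test per clause. Hence, the number of such worlds is at most
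$$2^{n(m+1)}\,(KR+1)\,2^{nm\ell}\,(mn^2+1)^{\ell}\le2^{B_0}$$
for an integer $B_0=O(n\ell)$ that does not depend on $B$. Set $B=2B_0+3$.

Each charged polynomial has $\|f\|=O(n^2)$, and a round contains at most $m\ell4^p$ tests. Thus, every block needs $O(\ell\,4^pBn^2)=O(n^5)$ instructions, which is fewer than $L-1$ for large $p$.

*The numerator.* Consider the answer at time $t=k+iL-1$, and write $a=a^{(i)}$. The worlds that contribute to $F_t$ are those that entered marking block $i$. The reading blocks have charged them $-2a\cdot y_{\mathrm{end}}$ in total. By (2), applied to each $j$, their penalty is
$$\sum_{h=1}^{\ell}\sum_{j=1}^m\big(y_{hm+j}-y_{(h-1)m+j}-a_j\big)^2+\text{(the charges (3) of their tests)}.$$
This is a non-negative integer.

Suppose that it is zero. Then $y_{hm+j}=y_j+ha_j$ for all $h$ and $j$, and every test taken has $(a',x')=(a_j,y_j)$. To survive step 3, a world must take a test for every clause that $b$ does not satisfy. Thus, $(a,b,x)$ with $x_j=y_j\bmod2^p$ satisfies the formula.

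Conversely, suppose that $(a,b,x)$ satisfies the formula. The values $y_{hm+j}=x_j+ha_j$ lie in $\{0,\dots,n\}$. Take a world with these counts that enters round $b$ and takes a matching test for each clause that $b$ does not satisfy. Its penalty is zero.

Therefore, $F_t\ge1$ if $a$ extends to a satisfying assignment, and $F_t\le2^{B_0-B}$ otherwise.

*The denominator.* The worlds that stay in mode $\mathsf{pre}$ have penalty $-D$. For every other world, the only negative term is $-2a\cdot y_{\mathrm{end}}\ge-D$. Hence, $2^{BD}\le Z_t\le2^{BD+B_0}$.

The answer $F_t/Z_t$ is thus at least $2^{-BD-B_0}$ if $a$ extends to a satisfying assignment, and at most $2^{-BD-B_0-3}$ otherwise. An approximation within a factor of two separates these cases. The answers for $i=1,\dots,K$ therefore decide satisfiability.

*Running time.* Since $m'\ge\min(d,m)-6$, the assumed algorithm takes time $O(n^{\nu-1})$. Writing the evidence takes time $n^d\,\mathrm{poly}(N,\ell)$, and $d\le\nu-1$. In total, we decide satisfiability in time $2^{(1-1/\nu)N}\mathrm{poly}(N,\ell)$. As $\nu$ does not depend on the clause width, SETH fails. ∎

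The probabilities in the proof are exponentially small in $n$. Theorem 1 therefore applies to exact answers and to relative error, but says nothing about a constant additive error.

### 4.2 Sum-Product Algorithms

Following Darwiche [4], we now view inference as evaluating polynomials in the likelihoods of the evidence.

**Definition 3.** A *sum-product circuit* has the likelihoods and arbitrary positive constants as inputs. Its gates add or multiply two values. It *solves lag-$k$ hindsight* if, for each $k<t\le T$, some gate computes $F_t$ for all positive likelihoods, and hence as a polynomial.

A circuit may depend on $n$, $k$, and $T$ in any way. It may reuse intermediate results freely and need not follow a junction tree or the order of time.

**Definition 4.** A slice of the PDM $G^m$ has a mode $C_t\in\{\mathsf{idle},\mathsf{mark},\mathsf{run},\mathsf{done}\}$ and Boolean PRVs $A^1_t(X),\dots,A^m_t(X)$ with count vector $u_t=(u_t^1,\dots,u_t^m)$. Slice $0$ is uniform. For $t\ge1$, list the PRVs of slices $t-1$ and $t$ in order as $V^1,\dots,V^{2m}$, with counts $(w_1,\dots,w_{2m})=(u_{t-1},u_t)$.

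The *features* are the monomials $w_r$ and the monomials $w_rw_s$ with $r\le s\le r+m$. Each feature $\mu$ has a sensor PRV, tied to its arguments by a parfactor with potentials $0$ and $1$. For $\mu=w_rw_s$, the sensor $O_t^\mu(X,Y)$ equals $C_t$ if $V^r(X)$ and $V^s(Y)$ are both true, and $\bot$ otherwise. For $\mu=w_r$, the sensor $O^\mu_t(X)$ is defined in the same way from $V^r(X)$. One further propositional sensor equals $(C_{t-1},C_t)$.

The sensors receive soft evidence. Every instance of $O_t^\mu$ has likelihood $z_{t,\mu,c}$ for mode $c$ and likelihood $1$ for $\bot$. The last sensor has likelihoods $z_{t,c,c'}$. Thus, each time step brings $O(m^2)$ numbers, regardless of $n$. Up to a positive coefficient, a *trajectory* $(c_\tau,u_\tau)_{\tau=0}^t$ has the weight
$$\prod_{\tau=1}^t\Big(z_{\tau,c_{\tau-1},c_\tau}\prod_\mu z_{\tau,\mu,c_\tau}^{\,\mu(u_{\tau-1},u_\tau)}\Big). \tag{4}$$

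The only PRVs with two logical variables are sensors of slice $t$, so $G^m$ is in $TFO^2$. After summing out the sensors, the model is counted with $Q=4(n+1)^m$. A pass goes through $m$ tables. The $j$-th table ranges over the modes and $w_j,\dots,w_{j+m}$, and every feature fits into one of the tables. The required powers of a likelihood take at most $n^2$ multiplications. Hence, $W=O(n^{m+1})$. With unnormalised messages, these passes form a sum-product circuit.

**Theorem 2.** *Let $m,n\ge1$, $k\ge5$, and $T\ge2k$. Every sum-product circuit that solves lag-$k$ hindsight for the event $C=\mathsf{mark}$ in $G^m$ with soft evidence has at least*
$$\frac1{648}\;T\cdot\min\big(k,(n+1)^m\big)\cdot(n+1)^{m+1}$$
*addition gates.*

We need two known lemmas and include their short proofs. For the first, assign a real number to each input variable. The *penalty* of a monomial is the sum of these numbers, weighted by the exponents. Let $\mathrm{low}(f)$ consist of the terms of $f$ with the least penalty.

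**Lemma 3** (cf. [11, 12]). *If a sum-product circuit computes $f_1,\dots,f_r$, then one with no more additions computes $\mathrm{low}(f_1),\dots,\mathrm{low}(f_r)$.*

*Proof.* As no terms cancel, $\mathrm{low}(fg)=\mathrm{low}(f)\,\mathrm{low}(g)$, and $\mathrm{low}(f+g)$ is $\mathrm{low}(f)$, $\mathrm{low}(g)$, or their sum. Keep each addition or replace it by one of its inputs accordingly. ∎

A set $\mathcal A$ of vectors is a *Sidon set* if $v_1+v_2=v_3+v_4$ in $\mathcal A$ implies $\{v_1,v_2\}=\{v_3,v_4\}$.

**Lemma 4** (cf. [7, 12]). *Let a sum-product circuit compute polynomials with at least two monomials each. If the union $\mathcal A$ of their sets of exponent vectors is a Sidon set, then the circuit has at least $|\mathcal A|/2$ additions.*

*Proof.* Let $\mathcal E_g$ be the set of exponent vectors at gate $g$. Call $y$ a *shift* of $g$ if $\mathcal E_g+y\subseteq\mathcal A$. A gate with $|\mathcal E_g|\ge2$ has at most one shift. Otherwise, distinct $e,e'\in\mathcal E_g$ and distinct shifts $y,y'$ would violate the Sidon property through $(e+y)+(e'+y')=(e+y')+(e'+y)$.

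Given $v\in\mathcal A$, start with $y=0$ at an output that contains $v$. We walk towards the inputs, maintaining that $|\mathcal E_g|\ge2$, that $y$ is the shift of $g$, and that $v\in\mathcal E_g+y$.

At a product, one child has at least two exponent vectors. Its shift is unique, so the other child has a single exponent vector $e$. We move to the first child with the shift $y+e$. At a sum, we choose a child $h$ with $v\in\mathcal E_h+y$. We move to $h$ if $|\mathcal E_h|\ge2$ and stop otherwise.

Inputs have a single exponent vector, so the walk stops at a wire into an addition. That wire determines $v$, because it determines both $y$ and the single element of $\mathcal E_h$. Each addition has two incoming wires. ∎

*Proof of Theorem 2.* We choose penalties for which the lowest terms of the $F_t$ give a large Sidon set.

*A schedule.* Divide time into *epochs* of $2k$ steps. Let $\theta\in\{1,\dots,2k\}$ be the position of step $\tau$ in its epoch. Put $R=\lfloor k/5\rfloor$ and $K=\min(R,(n+1)^m)$, and fix distinct vectors $a^{(1)},\dots,a^{(K)}\in\{0,\dots,n\}^m$. The positions $2R+1,\dots,5R$ of each epoch form $R$ consecutive *rounds* of three steps. The following mode transitions are *permitted* at step $\tau$.

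| Transition | Permitted when |
|---|---|
| $\mathsf{idle}\to\mathsf{idle}$, $\mathsf{mark}\to\mathsf{idle}$ | always |
| $\mathsf{idle}\to\mathsf{mark}$ | $\theta\le K$ |
| $\mathsf{idle}\to\mathsf{run}$ | $\tau$ is the first step of a round |
| $\mathsf{run}\to\mathsf{run}$ | $\tau$ is the second or third step of a round |
| $\mathsf{run}\to\mathsf{done}$ | $\tau-1$ is the third step of a round |
| $\mathsf{done}\to\mathsf{done}$ | $\theta\ne1$ |

*The penalties.* Let $\Lambda_\tau$ be the sum of the following terms:

- $1$, if $c_{\tau-1}\to c_\tau$ is not permitted;
- $|u_\tau-u_{\tau-1}|^2$, if $c_\tau\ne\mathsf{run}$;
- $|u_\tau-a^{(\theta)}|^2$, if $c_\tau=\mathsf{mark}$ and $\theta\le K$;
- $\sum_{j=2}^m(u_\tau^j-u_{\tau-1}^j)^2$, if $c_\tau=\mathsf{run}$ and $\tau$ is the third step of a round.

Write $\mathrm{rot}(a)=(a_m,a_1,\dots,a_{m-1})$. If $\theta=k+i$ with $1\le i\le K$, put
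$$\Psi_\tau=[c_\tau\ne\mathsf{done}]+|u_\tau-\mathrm{rot}(a^{(i)})|^2,$$
where the bracket is an indicator. For all other $\tau$, including $\tau=0$, put $\Psi_\tau=0$.

By (4), the variables of step $\tau$ can realise any penalty of the form $f(c_{\tau-1},c_\tau)+g_{c_\tau}(u_{\tau-1},u_\tau)$, where each $g_c$ is a linear combination of features. The function $\Lambda_\tau+\Psi_\tau-\Psi_{\tau-1}$ has this form, and we choose it for every step. With this single choice, a trajectory that ends at any time $t$ has the penalty
$$\Lambda_1+\dots+\Lambda_t+\Psi_t\ge0.$$

*Trajectories of penalty zero.* Let $t$ have position $k+i$ in a complete epoch, with $1\le i\le K$. The trajectories in $F_t$ have mode $\mathsf{mark}$ at position $i$ of that epoch. Consider one with penalty zero.

A trajectory that enters $\mathsf{run}$ reaches $\mathsf{done}$ in the same epoch and then has no permitted transition into the next epoch. Since $c_t=\mathsf{done}$, our trajectory runs in exactly one round $\rho$, which lies in the current epoch. Its count vector is constantly $a^{(i)}$ before the round. From the third step of the round onwards, it is constantly $\mathrm{rot}(a^{(i)})$.

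List the counts of the slice before $\rho$ and of the three slices of $\rho$ as $y_1,\dots,y_{4m}$. The conditions on these counts are
$$(y_1,\dots,y_m)=a^{(i)},\qquad (y_{3m+1},\dots,y_{4m})=\mathrm{rot}(a^{(i)}),\qquad y_{2m+j}=y_{3m+j}\quad(2\le j\le m).$$
They imply
$$y_{r+2m+1}=y_r\qquad(1\le r\le m). \tag{5}$$
They leave exactly $y_{m+1},\dots,y_{2m+1}$ free, so $x=(y_1,\dots,y_{2m+1})$ determines all counts. Conversely, every round of the epoch and every $x\in\{0,\dots,n\}^{2m+1}$ that begins with $a^{(i)}$ arise from a trajectory of penalty zero. In particular, $\mathrm{low}(F_t)$ is the sum over these trajectories.

*The exponent vectors.* Apply Lemma 3 to these polynomials $F_t$. Then substitute $1$ for all variables except those of the forms $z_{\tau,\mathsf{idle},\mathsf{run}}$ and $z_{\tau,\mu,\mathsf{run}}$. The exponent vector of a trajectory now depends only on $\rho$ and $x$, and we denote it by $v(\rho,x)$. It is zero outside the variables of round $\rho$, and it has the entry $1$ for the transition that starts $\rho$.

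Every $x_r$ and every product $x_rx_s$ with $r\le s$ occurs at a fixed coordinate of $v(\rho,x)$. Indeed, each $y_r$ and each $y_ry_s$ with $0\le s-r\le m$ is a feature of one of the three steps. If $s-r>m$, then $r\le m$, and (5) gives $x_rx_s=y_sy_{r+2m+1}$. The last two positions have distance $2m+1-(s-r)\le m$, so their product is a feature as well.

Let $\mathcal A$ be the set of these vectors over all complete epochs and all $i\le K$. Distinct pairs $(\rho,x)$ give distinct vectors, so
$$|\mathcal A|=\lfloor T/2k\rfloor\,R\,K\,(n+1)^{m+1}.$$

*The Sidon property.* Suppose that
$$v(\rho_1,x^{(1)})+v(\rho_2,x^{(2)})=v(\rho_3,x^{(3)})+v(\rho_4,x^{(4)}).$$
The transition entries show that $\{\rho_1,\rho_2\}=\{\rho_3,\rho_4\}$. If $\rho_1\ne\rho_2$, the two summands on each side have disjoint supports, and they agree in pairs.

Otherwise, all four rounds coincide. The two pairs of vectors then have the same sum and the same sum of outer products. The identity
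$$(x-x')(x-x')^{\top}=2(xx^{\top}+x'x'^{\top})-(x+x')(x+x')^{\top}$$
gives $x^{(1)}-x^{(2)}=\pm(x^{(3)}-x^{(4)})$. Together with the equal sums, this yields $\{x^{(1)},x^{(2)}\}=\{x^{(3)},x^{(4)}\}$.

Each output has $R(n+1)^{m+1}\ge2$ monomials, so Lemma 4 gives at least $|\mathcal A|/2$ additions. The theorem follows from $\lfloor T/2k\rfloor\ge T/(4k)$, $R\ge k/9$, and $K\ge\min(k,(n+1)^m)/9$. ∎

## 5 Complexity

Both lower bounds stop growing when the lag reaches about $Q$. We now show that the true cost stops growing there as well.

### 5.1 Upper Bounds

**Theorem 5.** *For a counted PDM and a fixed event $q$, the following tasks can be solved online, with one query per time step. The bounds count arithmetic operations over all $T$ steps.*

1. *Lag-$k$ hindsight takes $O(T\min(k,Q)W)$ operations.*
2. *Hindsight to arbitrary time steps takes $O(TQW+TQ^2\log T)$ operations.*
3. *Hindsight to one fixed time step, and prediction of any time steps up to $T$, take $O(TW)$ operations.*

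*Besides message passes and one division per answer, only additions and multiplications are used.*

*Proof.* (1) For $k\le Q$, use LDJT. For $k>Q$, we split each window into a suffix and a prefix, as van Herk does for running maxima [19]. Store $v_\pi=\alpha_{\pi-1}M^q_\pi$ at each time $\pi$. Let $s$ be the multiple of $k$ with $t-k\le s<t$. Then
$$F_t=\big(v_{t-k}M_{t-k+1}\cdots M_s\big)\big(M_{s+1}\cdots M_t\big)\mathbf 1.$$

We maintain the matrix in the second bracket explicitly. Extending it by one step takes one forward pass per row, i.e., $QW$ operations.

At time $s$, we compute the products $M_{\pi+1}\cdots M_s$ for $\pi=s,s-1,\dots,s-k+1$. Each follows from its predecessor by $Q$ backward passes. Multiplying them by the vectors $v_\pi$ gives the first brackets of the next $k$ queries. All remaining work takes $O(Q^2)\subseteq O(QW)$ operations per query.

(2) Cut time into blocks of $Q$ steps, and compute the product of each block with $QW$ operations per step. Whenever a dyadic interval of blocks is complete, multiply the products of its two halves. There are at most $T/Q$ such multiplications, each costing $O(Q^3)$. A query then needs $O(Q)$ passes for the incomplete blocks at its two ends, and $O(\log T)$ products of a vector with a stored matrix.

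(3) For a fixed time step $\pi$, maintain a second forward message in which $q$ is entered at time $\pi$. For prediction, let $M$ and $M^q$ be the matrices without evidence. The probability of $q$ at time $t+j$ is
$$\frac{\alpha_tM^{j-1}M^q\mathbf 1}{\alpha_tM^j\mathbf 1}.$$
The vectors $M^{j-1}M^q\mathbf 1$ and $M^j\mathbf 1$ do not depend on $t$. All of them for $j\le T$ are computed once with $2T$ backward passes. ∎

### 5.2 LDJT Comparison

Theorems 2 and 5 determine the sum-product complexity of $G^m$.

**Corollary 6.** *For fixed $m$ and all $n\ge1$, $k\ge5$, and $T\ge2k$, the smallest sum-product circuit for lag-$k$ hindsight on $C=\mathsf{mark}$ in $G^m$ with soft evidence has size $\Theta(T\min(k,Q)W)$.*

Thus, LDJT is optimal up to a constant factor among sum-product algorithms on $G^m$ as long as $k\le Q$. For $k>Q$, its bound can be improved by a factor of order $k/Q$ and by no more. Choosing $T=2k$ with $k\le Q$ shows that the worst-case bound $T^2W$ is attained as well.

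The analysis in [8] obtains its quadratic case from asking for the first and the last time step at every step. By Theorem 5(3), that pattern needs only $O(TW)$ operations on counted models. Our quadratic lower bound instead comes from a queried time step that moves along with the evidence.

For arbitrary algorithms, consider $H^m$ with $k=n^d$. Theorem 5 gives $O(n^{m+\min(d,m)+4})$ operations per step. No subtraction occurs, and each term undergoes polynomially many roundings. Hence, floating-point numbers of $O(\log n)$ bits give answers within a factor of two, and the bound also holds on a word RAM. Its exponent exceeds the one excluded by Theorem 1 by $17$, regardless of $m$ and $d$.

**Corollary 7.** *Assume SETH, and let $0<\varepsilon<1$. There is a fixed model in $TFO^2$ for which no algorithm approximates lag-$k$ hindsight with hard evidence within a factor of two, for all $n$, $k$, and $T$, in any of the times*
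$$O(Tk^{1-\varepsilon}W),\qquad O(T^{2-\varepsilon}W),\qquad O(TW^{2-\varepsilon}).$$

*Proof.* Take $H^m$ with $m\ge19/\varepsilon$, and set $k=n^m$ and $T=2k$. As $W=O(n^{m+3})$, each of the three bounds is $O(Tn^{2m-13})$. Apply Theorem 1 with $d=m$. ∎

The exponent $2$ of $W$ is sharp, since Theorem 5(1) gives $O(TW^2)$ for every lag.

### 5.3 Interface Algorithm Comparison

The constant in Theorem 2 does not depend on $m$, so the theorem also applies to propositional inference. For $n=1$, the model $G^m$ has $m$ Boolean interface variables and one mode. The interface algorithm filters with $2^m\,\mathrm{poly}(m)$ operations per step. For $k\ge\max(5,2^m)$ and $T\ge2k$, every sum-product algorithm for lag-$k$ hindsight needs at least $4^m/324$ additions per step on average. Hence, sum-product methods whose cost is independent of the lag, or only logarithmic in it, must essentially double the exponent in the width.

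## 6 Conclusion

We have determined how far the dependence of LDJT on the lag can be reduced. For counted models, lag-$k$ hindsight costs at most a factor $O(\min(k,Q))$ more than a filtering run of LDJT. On fixed models from $TFO^2$, this factor is necessary for sum-product algorithms with soft evidence. Under SETH, it is necessary for all algorithms with hard evidence and bounded relative error, up to a fixed power of the domain size.

Three cases remain open. Our upper bounds do not cover temporal messages with free logical variables. For arbitrary lags, we do not know whether the logarithmic term in Theorem 5(2) is needed. Finally, our lower bounds rely on worst-case evidence, and evidence drawn from the model itself may allow for faster approximate answers.
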